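# Solving MDPs without Paying for States

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for Markov decision processes (MDPs) with a generative model are proportional to the number $A_{\rm tot}$ of state-action pairs. We write $A_{\rm tot}=S+d$, where $S$ counts states and $d$ counts actions beyond the first at each state, and determine what each term costs. For average-reward MDPs with mixing time $t_{\rm mix}$, we compute an $\epsilon$-optimal policy from $\widetilde O(d\,t_{\rm mix}\epsilon^{-2})$ samples, with no dependence on $S$, not even logarithmic. The same bound holds with the optimal bias span in place of $t_{\rm mix}$, and for $\gamma$-discounted MDPs we obtain $\widetilde O(d(1-\gamma)^{-3}\epsilon^{-2})$. States do have a price in the minimax problem that primal-dual methods solve. Its primal solution takes $\widetilde\Theta((d+S)t_{\rm mix}\epsilon^{-2})$ samples and its dual solution takes $\widetilde\Theta((d\,t_{\rm mix}+S\,t_{\rm mix}^2)\epsilon^{-2})$, compared with $\widetilde O((d+S)t_{\rm mix}^2\epsilon^{-2})$ for stochastic mirror descent. All our bounds are tight up to logarithmic factors for every choice of action-set sizes.

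## 1 Introduction

Jin and Sidford [JS20] solve a mixing average-reward MDP (AMDP) by running stochastic mirror descent (SMD) on a game between a box and a simplex. After $\widetilde O(A_{\rm tot}t_{\rm mix}^2\epsilon^{-2})$ samples, their method has produced three objects: a value vector, an occupancy measure, and a policy. For the policy, later work reduced the bound to $\widetilde O(A_{\rm tot}t_{\rm mix}\epsilon^{-2})$ [WBG24, ZC24], which is optimal as a function of $A_{\rm tot}$.

In the model of [JS20], each state has its own action set, so a state may offer no choice at all. Thus $A_{\rm tot}$ adds two different quantities: the number $S$ of states, and the number $d=A_{\rm tot}-S$ of *spare actions*. The second can be far smaller than the first. For example, suppose that a large system runs a fixed policy and that $d$ changes are proposed, each at a single state. Choosing the best of the up to $2^d$ combinations is an MDP with $d$ spare actions. This suggests a question:

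*For each of the three outputs, how many samples does a state cost, and how many does a spare action cost?*

We answer it up to logarithmic factors. A spare action costs $t_{\rm mix}\epsilon^{-2}$ for all three outputs. A state costs nothing for the policy, $t_{\rm mix}\epsilon^{-2}$ for the value vector, and $t_{\rm mix}^2\epsilon^{-2}$ for the occupancy measure. In the example, optimizing over all combinations therefore costs about as much as $d$ worst-case policy evaluations, however large the system is.

### 1.1 Problem Setup

An MDP has a finite state set $\mathcal S$ of size $S$, nonempty action sets $\mathcal A_i$ of sizes $A_i$, known rewards $r_{ia}\in[0,1]$, and unknown transition rows $P_{ia}=(p_{ij}(a))_{j\in\mathcal S}$. Let $\mathcal A$ be the set of all pairs $(i,a)$, and put

$$A_{\rm tot}=\sum_iA_i,\qquad d=\sum_i(A_i-1),\qquad \mathcal D=\{i:A_i\ge2\}.$$

States in $\mathcal D$ are *decision states*, and the others are *forced*. At most $2d$ pairs belong to decision states. One *sample* is an independent draw from a row $P_{ia}$ chosen by the algorithm. An algorithm is *oblivious* if it fixes all its queries before seeing any answer. For running times, we assume that $\mathcal D$ is listed and that samples, lookups and real operations take unit time.

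Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P^\pi$, reward vector $r^\pi$, and discounted value $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. In a discounted MDP (DMDP), $\pi$ is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state. In an AMDP, it is *$\epsilon$-optimal* if its long-run average reward is within $\epsilon$ of the optimum from every initial state.

Write ${\rm sp}(x)=\max_ix_i-\min_ix_i$. For AMDPs we use one of two assumptions.

**Assumption A (mixing).** For a known integer $t_{\rm mix}$, every policy $\pi$ has a stationary distribution $\nu^\pi$ within $\ell_1$ distance $1/2$ of every row of $(P^\pi)^{t_{\rm mix}}$.

**Assumption B (bounded span).** For a known $H\ge1$, the Bellman equation

$$\bar v^*+h_i=\max_{a\in\mathcal A_i}\{r_{ia}+P_{ia}h\}\qquad(i\in\mathcal S)\tag{1}$$

has a solution with ${\rm sp}(h)\le H$.

Under Assumption B, the scalar $\bar v^*\in[0,1]$ is the optimal average reward from every state. Equation (1) is solvable in every weakly communicating MDP [Put94]. Assumption A implies Assumption B with $H=2t_{\rm mix}$ (Lemma 5). It also makes the average reward $\bar v^\pi$ of each policy independent of the initial state.

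Under Assumption A, the minimax problem of [JS20] is

$$\min_{v\in\mathcal V}\ \max_{\mu\in\Delta^{\mathcal A}}\ f(v,\mu):=\sum_{i,a}\mu_{ia}(r_{ia}+P_{ia}v-v_i),\qquad \mathcal V=[-4t_{\rm mix},4t_{\rm mix}]^{\mathcal S},\tag{2}$$

where $\Delta^{\mathcal A}$ is the probability simplex. We call $v\in\mathcal V$ an *$\epsilon$-optimal value vector* if $\max_\mu f(v,\mu)\le\bar v^*+\epsilon$. We call $\mu\in\Delta^{\mathcal A}$ an *$\epsilon$-optimal occupancy measure* if $\min_{v\in\mathcal V}f(v,\mu)\ge\bar v^*-\epsilon$. The duality gap of $(v,\mu)$ is the sum of these two errors.

### 1.2 Main Results

Our first two theorems remove the number of states from the cost of finding a policy. In both, $d\ge1$ and $\delta\in(0,1)$.

**Theorem 1.** Under Assumption B, for any $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$ using

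$$O\left(\frac{dH}{\epsilon^2}\log\frac2\epsilon\,\log\frac{2dH}{\epsilon\delta}\right)$$

samples. Under Assumption A, this holds with $H=2t_{\rm mix}$.

**Theorem 2.** In a DMDP, for any $\epsilon\in(0,(1-\gamma)^{-1}]$, Algorithm 1 returns an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$ using $\widetilde O(d(1-\gamma)^{-3}\epsilon^{-2})$ samples.

Throughout, $\widetilde O$ hides logarithms of $1/\delta$ and of the parameters displayed in the bound. The running times are also independent of $S$. They exceed the sample bounds by factors of $\widetilde O(H/\epsilon)$ and $\widetilde O((1-\gamma)^{-1})$, respectively.

Next we bound the cost of each side of (2).

**Theorem 3.** Under Assumption A, for any $\epsilon,\delta\in(0,1)$, one can compute with probability at least $1-\delta$:

- (a) an $\epsilon$-optimal value vector from $\widetilde O((d+S)t_{\rm mix}\epsilon^{-2})$ samples;
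- (b) an $\epsilon$-optimal occupancy measure from $\widetilde O((d\,t_{\rm mix}+S\,t_{\rm mix}^2)\epsilon^{-2})$ samples.

These bounds are tight however the actions are distributed among the states.

**Theorem 4.** There is a constant $\epsilon_0>0$ for which the following holds. Fix $S\ge3$, any action-set sizes, $t_{\rm mix}\ge6$ and $\epsilon\le\epsilon_0$. Suppose that an algorithm takes at most $T$ samples and succeeds with probability at least $2/3$ on every such MDP satisfying Assumption A.

- (a) If it finds an $\epsilon$-optimal policy, then $T=\Omega(d\,t_{\rm mix}\epsilon^{-2})$.
- (b) If it finds an $\epsilon$-optimal value vector, then $T=\Omega((d+S)t_{\rm mix}\epsilon^{-2})$.
- (c) If it finds an $\epsilon$-optimal occupancy measure, then $T=\Omega((d\,t_{\rm mix}+S\,t_{\rm mix}^2)\epsilon^{-2})$.
- (d) If it is oblivious, finds an $\epsilon$-optimal policy, and $d\ge1$, then $T=\Omega((d+S)t_{\rm mix}\epsilon^{-2})$.

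Consequently, reaching duality gap $\epsilon$ in (2) takes $\widetilde\Theta((A_{\rm tot}t_{\rm mix}+S\,t_{\rm mix}^2)\epsilon^{-2})$ samples. The SMD bound is optimal for this task when $A_{\rm tot}=O(S)$. In general we improve it by a factor of $\min\{A_{\rm tot}/S,t_{\rm mix}\}$, up to logarithms. Parts (c) and (d) also show that Theorem 1 cannot be obtained by closing the duality gap of (2), or by sampling every row equally often.

| Problem | Output | Best earlier bound known to us | This paper |
|---|---|---|---|
| Mixing AMDP | policy | $(d+S)t_{\rm mix}$ [WBG24] | $d\,t_{\rm mix}$ |
| Mixing AMDP | value vector | $(d+S)t_{\rm mix}^2$ [JS20] | $(d+S)t_{\rm mix}$ |
| Mixing AMDP | occupancy measure | $(d+S)t_{\rm mix}^2$ [JS20] | $d\,t_{\rm mix}+S\,t_{\rm mix}^2$ |
| AMDP of span $H$ | policy | $(d+S)H$ [ZC24] | $dH$ |
| DMDP | policy | $(d+S)(1-\gamma)^{-3}$ [LWCC24] | $d(1-\gamma)^{-3}$ |

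**Table 1.** Sample complexities, omitting a common factor $\epsilon^{-2}$ and logarithms. Bounds originally stated for a common action set are written with $A_{\rm tot}=d+S$. Every entry in the last column has a matching lower bound (Theorem 4 and Appendix A).

### 1.3 Technique Overview

We simulate *excursions*, each running from one decision state to the next. This eliminates the forced states, but one excursion can last an entire effective horizon. Treating each excursion as one sample for a tabular method would multiply its cost by that horizon.

Instead, every pair at a decision state receives the same amount of simulated *time*. A pair with long excursions gets fewer of them and is estimated less accurately. However, a policy can use such a pair only rarely, and the two effects cancel.

To make this cancellation exact, we replace the empirical mean in the Bellman operator by an exponential mean with parameter $\eta$. With $n$ excursions, its confidence term has order $1/(\eta n)$. This is a constant charge per unit of simulated time, whatever the distribution of excursion lengths.

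The exponential mean also has a bias that grows with variance. We control it with a logarithmic transform of the optimal bias vector. Exponentiation makes the transformed vector linear again, so the Bellman equation gives a one-step exponential inequality. Such inequalities multiply along an excursion without loss.

Used pessimistically, this estimator gives the policy. Used optimistically at all states, it gives the value vector. The occupancy measure comes from one long trajectory of the computed policy. Its larger cost is unavoidable because (2) requires flow conservation to accuracy $\epsilon/t_{\rm mix}$ in $\ell_1$.

### 1.4 Related Work

#### 1.4.1 On Sample Complexity with a Generative Model

For DMDPs, the optimal dependence on $A_{\rm tot}$ and $\gamma$ was established in [AMK13, SWWYY18, AKY20] and extended to the full accuracy range in [LWCC24]. For AMDPs, [JS21] gave a reduction to discounting and a lower bound for oblivious sampling. Optimal upper bounds followed for mixing time [WBG24] and bias span [ZC24], and recently by model-free methods [OMF26]. All of these upper bounds count every state-action pair.

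Primal-dual methods were studied in [Wan17, CTBG20, JS20]. The method of [LBC25] controls a two-sided Bellman residual, which is stronger than the one-sided condition in (2), at a cost quadratic in the span.

We use the absorbing-state argument of [AKY20] to handle the dependence between samples and estimated values. It was combined with pessimistic value iteration in [LSCCW24]. Exponential Bellman operators come from risk-sensitive control [HM72], and our concentration lemma is in the spirit of Catoni's mean estimator [Cat12].

#### 1.4.2 On Eliminating Uncontrolled States

Observing a process only at its controllable states is the classical time-aggregation method [CRBFM02], and it produces a semi-Markov decision process [Put94]. Regret bounds for such processes appear in [FL17]. Policy-search bounds that avoid the number of states, at the cost of other dependence on the horizon and policy class, appear in [KMN99, JLRSS23].

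Thus neither excursions nor independence from $S$ alone is new. Our contribution is to remove $S$ while keeping the optimal dependence on $d$, the horizon and $\epsilon$ simultaneously, with every simulated transition counted.

## 2 Preliminaries

### 2.1 Bias Vectors and the Minimax Problem

The following standard facts are versions of statements in [JS20, CTBG20].

**Lemma 5.** Suppose that Assumption A holds.

- (a) Every policy $\pi$ has a vector $h^\pi$ with $\bar v^\pi\mathbf 1+h^\pi=r^\pi+P^\pi h^\pi$ and $\|h^\pi\|_\infty\le t_{\rm mix}$. Moreover, Assumption B holds with $H=2t_{\rm mix}$.
- (b) If $\mu_{ia}=\lambda_i\pi_i(a)$ for a state distribution $\lambda$, then $f(h^\pi,\mu)=\bar v^\pi$. Hence an $\epsilon$-optimal occupancy measure yields an $\epsilon$-optimal policy without further samples.

*Proof.* Every policy is unichain, so its evaluation equation and (1) have solutions [Put94, Chapter 8]. Put $t=t_{\rm mix}$. Any two rows of $(P^\pi)^t$ are within total variation distance $1/2$, so this matrix contracts spans by $1/2$. Iterating the evaluation equation $t$ times gives ${\rm sp}(h^\pi)\le t+{\rm sp}(h^\pi)/2$. Thus ${\rm sp}(h^\pi)\le2t$, and we can center $h^\pi$. A solution of (1) solves the evaluation equation of its greedy policy, which finishes (a).

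For (b), average the evaluation equation under $\lambda$ and use $h^\pi\in\mathcal V$. ∎

### 2.2 Concentration of Exponential Means

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $e^\iota$ with probability at most $e^{-\iota}$.

**Lemma 6.** Let $Y_1,Y_2,\ldots$ be i.i.d. in $[-1,1]$, and let $\iota>0$. Each conclusion below holds, simultaneously for all $n\ge1$, with probability at least $1-e^{-\iota}$.

- (a) If $\mathbb EY_1=0$, then $\log\big(\frac1n\sum_{l\le n}e^{Y_l}\big)\ge-6\iota/n$.
- (b) If $\mathbb Ee^{2Y_1}\le1$, then $\sum_{l\le n}e^{Y_l}\le n+2\iota$.

*Proof.* Put $G_l=e^{Y_l}-1$.

For (a), use $e^y\ge1+y+y^2/3$ for $y\ge-1$ and $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$. These give $e^{-G_l/3}\le1-Y_l/3$, so $\mathbb Ee^{-G_l/3}\le1$. By Ville's inequality, with the stated probability every mean $x=\frac1n\sum_{l\le n}e^{Y_l}$ is at least $1-3\iota/n$. Also $x\ge1/e$, and $\log x\ge2(x-1)$ on $[1/e,1]$. This proves (a).

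For (b), since $|G_l/2|\le1$,

$$e^{G_l/2}\le1+G_l/2+G_l^2/4=1+(e^{2Y_l}-1)/4.$$

Thus $\mathbb Ee^{G_l/2}\le1$, and Ville's inequality gives $\sum_{l\le n}G_l\le2\iota$. ∎

## 3 Excursion Framework

In this section we give one algorithm for discounted values, from which all our upper bounds follow. It takes a nonempty set $\mathcal K$ with $\mathcal D\subseteq\mathcal K\subseteq\mathcal S$, a sign $\sigma\in\{-1,+1\}$, a failure probability $\delta$, and parameters

$$\beta=1-\gamma\in(0,1),\qquad 0<\alpha\le1/3,\qquad 0<\eta\le\beta/8.$$

The sign selects pessimism ($-1$) or optimism ($+1$), and $\alpha$ is the error allowed per time step. Set

$$m=\sum_{i\in\mathcal K}A_i,\qquad \iota=\log\frac{28m}{\alpha\beta\delta},\qquad N=\left\lceil\frac{25\iota}{\eta\alpha}\right\rceil,\qquad L=\left\lceil\frac1\beta\log\frac4\alpha\right\rceil.$$

An *excursion* from $(i,a)$, where $i\in\mathcal K$, starts with $(s_0,a_0)=(i,a)$. It then takes forced actions until time $\tau=\min\{L,\inf\{k\ge1:s_k\in\mathcal K\}\}$. Its discounted length, reward, and return under $V\in\mathbb R^{\mathcal K}$ are

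$$\ell=\sum_{k<\tau}\gamma^k,\qquad R=\sum_{k<\tau}\gamma^kr_{s_ka_k},\qquad X(V)=\begin{cases}R+\gamma^\tau V_{s_\tau},&s_\tau\in\mathcal K,\\ R,&s_\tau\notin\mathcal K.\end{cases}$$

Let $\bar X_{ia}(V)$ be the expected return of a fresh excursion from $(i,a)$. Vectors on $\mathcal S$ are restricted to $\mathcal K$ where needed.

---

**Algorithm 1: Exponential value iteration on excursions**

1. For each pair $(i,a)$ with $i\in\mathcal K$, draw independent excursions until their discounted lengths sum to at least $N$. Let $n=n_{ia}$ be their number and $X_1,\ldots,X_n$ their return functions. Define
$$Q_{ia}(V)=\frac\sigma\eta\left[\log\Big(\frac1n\sum_{l=1}^ne^{\sigma\eta X_l(V)}\Big)+\frac{7\iota}{n}\right].$$
2. Define $\mathcal T:\mathbb R^{\mathcal K}\to\mathbb R^{\mathcal K}$ by
$$(\mathcal TV)_i=\begin{cases}\max\{0,\ \max_aQ_{ia}(V)\},&\sigma=-1,\\ \min\{1/\beta,\ \max_aQ_{ia}(V)\},&\sigma=+1.\end{cases}$$
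3. Starting from $V=0$, repeat $V\leftarrow\mathcal TV$ for $\lceil\beta^{-1}\log(1/(\alpha\beta))\rceil$ iterations.
4. Return $V$ and a policy with $\pi(i)\in\arg\max_aQ_{ia}(V)$ for $i\in\mathcal K$.

---

We compare the output with deterministic vectors that satisfy an exponential form of the Bellman inequality.

**Definition 7 (Barrier).** Let $U\in\mathbb R^{\mathcal S}$ satisfy $\|U\|_\infty\le2/\beta$. A pair $(i,a)$ is *safe* for $U$ if

$$\sum_jp_{ij}(a)\exp\Big(2\eta\big[\sigma(r_{ia}+\gamma U_j-U_i)-\alpha\big]\Big)\le1.\tag{3}$$

For $\sigma=-1$, we call $U$ a *barrier* if every state has a safe action. For $\sigma=+1$, we require every pair to be safe.

**Theorem 8.** Algorithm 1 takes $O(mN\log(1/\alpha))$ samples and $\widetilde O(mN/\beta)$ time. For any fixed barrier $U$, the following holds with probability at least $1-\delta$.

- (a) If $\sigma=-1$, then $V^\pi\ge U-4\alpha/\beta$ on all of $\mathcal S$.
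- (b) If $\sigma=+1$ and $\mathcal K=\mathcal S$, then $V\le U+3\alpha/\beta$, and $r_{ia}+\gamma P_{ia}V\le V_i+\alpha$ for every pair.

We first record some deterministic properties. Every return function is monotone and $\gamma$-Lipschitz in $\ell_\infty$. An exponential mean is monotone and commutes with adding a constant. Hence $Q_{ia}$, $\bar X_{ia}$ and $\mathcal T$ are also monotone and $\gamma$-Lipschitz.

The map $\mathcal T$ preserves $[0,1/\beta]^{\mathcal K}$, so its unique fixed point $\widehat V$ lies in this cube. The iterates increase from zero, and the output satisfies

$$\widehat V-\alpha\le V\le\widehat V.\tag{4}$$

In the next two proofs, we regard each pair as having an infinite i.i.d. sequence of excursions, of which the algorithm reads a prefix. Lemma 6 holds for all $n$ at once, so it applies to that prefix.

The first lemma shows that the estimates err in the intended direction at $\widehat V$.

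**Lemma 9.** With probability at least $1-27me^{-\iota}/(\alpha\beta)$, every pair $(i,a)$ with $i\in\mathcal K$ satisfies

$$\sigma\big(Q_{ia}(\widehat V)-\bar X_{ia}(\widehat V)\big)\ge0.$$

*Proof.* Fix $(i,a)$. For $u\in[0,1/\beta]$, replace coordinate $i$ of $\mathcal T$ by the constant $u$, and let $V^u\in[0,1/\beta]^{\mathcal K}$ be the resulting fixed point. This vector is independent of the excursions started at $i$. Contraction in the other coordinates gives $\|V^u-V^{u'}\|_\infty\le|u-u'|$. Uniqueness gives $V^u=\widehat V$ when $u=\widehat V_i$.

Choose at most $27/(\alpha\beta)$ grid points such that every point of $[0,1/\beta]$ is within $\alpha/52$ of one of them. For a grid point $u$, condition on $V^u$ and apply Lemma 6(a) to $Y_l=\sigma\eta(X_l(V^u)-\bar X_{ia}(V^u))$. Except with probability $e^{-\iota}$,

$$\sigma\big(Q_{ia}(V^u)-\bar X_{ia}(V^u)\big)\ge\frac{\iota}{\eta n}\ge\frac\alpha{26}.$$

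The last step uses $n\le N\le26\iota/(\eta\alpha)$, where $n\le N$ because every excursion has $\ell\ge1$.

Take a union bound over pairs and grid points, and then choose the grid point nearest to $\widehat V_i$. Replacing $V^u$ by $\widehat V$ changes each of the two terms by at most $\alpha/52$. ∎

The second lemma shows that the time budget pays for the confidence term.

**Lemma 10.** Let $U$ be a barrier and put $U'=U+3\sigma\alpha/\beta$. With probability at least $1-me^{-\iota}$, we have $\sigma(\widehat V-U')\le0$ on $\mathcal K$.

*Proof.* Fix a safe pair $(i,a)$ with $i\in\mathcal K$. Every pair used by an excursion from $(i,a)$ is safe, since states outside $\mathcal K$ have only one action. By Jensen's inequality, (3) remains true when its exponent is multiplied by $\gamma^k\le1$. Optional stopping at the bounded time $\tau$ therefore gives $\mathbb Ee^{2\eta W}\le1$, where

$$\begin{aligned}W&=\sum_{k<\tau}\gamma^k\big[\sigma(r_{s_ka_k}+\gamma U_{s_{k+1}}-U_{s_k})-\alpha\big]\\&=\sigma(R+\gamma^\tau U_{s_\tau}-U_i)-\alpha\ell.\end{aligned}$$

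Since $\ell=(1-\gamma^\tau)/\beta$, shifting $U$ to $U'$ gives

$$\sigma(R+\gamma^\tau U'_{s_\tau}-U'_i)=W-2\alpha\ell.$$

We have $\|U'\|_\infty\le3/\beta$. If $s_\tau\notin\mathcal K$, then $\tau=L$ and $\gamma^L\le\alpha/4$, so the term omitted from $X(U')$ satisfies

$$|\gamma^\tau U'_{s_\tau}|\le\frac{3\alpha}{4\beta}\le\alpha\ell.$$

Consequently, $Y=\sigma\eta(X(U')-U'_i)$ always satisfies $Y+\eta\alpha\ell\le\eta W$. Moreover, $|Y|\le6\eta/\beta\le3/4$ and $0\le\eta\alpha\ell\le1/24$.

Apply Lemma 6(b) to the variables $Y_l+\eta\alpha\ell_l$. Except with probability $e^{-\iota}$,

$$n+2\iota\ \ge\ \sum_{l\le n}e^{Y_l+\eta\alpha\ell_l}\ \ge\ \sum_{l\le n}e^{Y_l}+\frac{\eta\alpha}{e}\sum_{l\le n}\ell_l\ \ge\ \sum_{l\le n}e^{Y_l}+9\iota.$$

The last step uses the stopping rule $\sum_{l\le n}\ell_l\ge N$. It follows that $\log(\frac1n\sum_le^{Y_l})\le-7\iota/n$, which is exactly

$$\sigma\big(Q_{ia}(U')-U'_i\big)\le0.$$

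Take a union bound over safe pairs. For $\sigma=-1$ we obtain $\mathcal TU'\ge U'$, and for $\sigma=+1$ we obtain $\mathcal TU'\le U'$. Iterating the monotone contraction $\mathcal T$ proves the claim. ∎

*Proof of Theorem 8.* For each pair, the total discounted length is at most $N+1/\beta\le2N$. Since $\gamma^k$ is decreasing, each excursion satisfies

$$\tau/\ell\le L\beta/(1-\gamma^L)=O(\log(1/\alpha)).$$

This proves the sample bound. One application of $\mathcal T$ takes $O(mN)$ time, which gives the time bound. By the choice of $\iota$, Lemmas 9 and 10 hold together with probability at least $1-\delta$. We work on that event.

For (a), let $i\in\mathcal K$. If $\widehat V_i=0$, then $\widehat V_i\le V^\pi_i$. Otherwise, (4), monotonicity and Lemma 9 give

$$\widehat V_i=\max_aQ_{ia}(\widehat V)\le Q_{i\pi(i)}(V)+\alpha\le\bar X_{i\pi(i)}(\widehat V)+\alpha.$$

An excursion from $(i,\pi(i))$ is an initial segment of a trajectory of $\pi$, and $V^\pi\ge0$. Hence $\bar X_{i\pi(i)}(V^\pi)\le V^\pi_i$. The number $g=\max_{i\in\mathcal K}(\widehat V_i-V_i^\pi)_+$ thus satisfies $g\le\gamma g+\alpha$. Together with Lemma 10, this gives $V^\pi\ge U'':=U-4\alpha/\beta$ on $\mathcal K$.

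At a state $i\notin\mathcal K$ with unique action $a$, Jensen's inequality in (3) gives $U''_i\le r_{ia}+\gamma P_{ia}U''$. Therefore $(U''-V^\pi)_i\le\gamma P_{ia}(U''-V^\pi)$. So $U''-V^\pi$ cannot attain a positive maximum outside $\mathcal K$ either, proving (a).

For (b), every excursion has one step, so $\bar X_{ia}(\widehat V)=r_{ia}+\gamma P_{ia}\widehat V\le1/\beta$. Lemma 9 implies $r_{ia}+\gamma P_{ia}\widehat V\le\widehat V_i$. Both claims now follow from (4) and Lemma 10. ∎

## 4 Policies for AMDPs

To apply Theorem 8 to an AMDP, we construct barriers from a solution of (1). The corresponding construction for DMDPs is in Appendix A.

### 4.1 Construction of Barriers

Under Assumption B, shift $h$ so that $0\le h\le H$.

**Lemma 11.** Suppose that $\beta H\le1/2$ and $\eta=\beta/8$.

- (a) If $\sigma=-1$ and $\alpha\ge3\beta H$, there is a barrier with $U\ge\bar v^*/\beta$.
- (b) If $\sigma=+1$ and $\alpha\ge\beta H/4$, there is a barrier with $U\le\bar v^*/\beta+H$.

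*Proof.* Put $\theta=2\eta=\beta/4$, and define

$$\psi_i=\frac\sigma\theta\log(1+\sigma\theta h_i),\qquad U_i=\frac{\bar v^*}{\beta}+\psi_i.$$

In both cases $0\le\psi\le2H$, so $\|U\|_\infty\le2/\beta$. In case (b), we also have $\psi\le H$. For any transition,

$$r_{ia}+\gamma U_j-U_i=r_{ia}-\bar v^*+\psi_j-\psi_i-\beta\psi_j.\tag{5}$$

For (a), let $a$ attain the maximum in (1), and draw $j\sim P_{ia}$. Then

$$\mathbb Ee^{-\theta(\psi_j-\psi_i)}=\frac{1-\theta P_{ia}h}{1-\theta h_i}=1+\frac{\theta(r_{ia}-\bar v^*)}{1-\theta h_i}\le e^{\theta(r_{ia}-\bar v^*+2\theta H)}.$$

Here we used $|r_{ia}-\bar v^*|\le1$ and $0\le(1-\theta h_i)^{-1}-1\le2\theta H$. By (5),

$$\mathbb Ee^{-\theta(r_{ia}+\gamma U_j-U_i)}\le e^{\theta(2\theta H+2\beta H)}\le e^{\theta\alpha},$$

so $(i,a)$ is safe.

For (b), every pair satisfies $P_{ia}h\le h_i+\bar v^*-r_{ia}$. Hence

$$\mathbb Ee^{\theta(\psi_j-\psi_i)}\le1+\frac{\theta(\bar v^*-r_{ia})}{1+\theta h_i}\le e^{\theta(\bar v^*-r_{ia}+\theta H)}.$$

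Since $-\beta\psi_j\le0$ and $\theta H\le\alpha$, equation (5) shows that every pair is safe. ∎

### 4.2 From Discounted Values to Average Reward

*Proof of Theorem 1.* Run Algorithm 1 with

$$\mathcal K=\mathcal D,\qquad\sigma=-1,\qquad\alpha=\epsilon/4,\qquad\beta=\alpha/(3H),\qquad\eta=\beta/8.$$

Since $m\le2d$ and $1/(\eta\alpha)=O(H\epsilon^{-2})$, the sample bound follows from Theorem 8. By Theorem 8(a) and Lemma 11(a), with probability at least $1-\delta$ we have $\beta V^\pi\ge\bar v^*-\epsilon$ at every state.

Let $\Pi$ be the Cesàro limit of the powers of $P^\pi$. This matrix is stochastic and satisfies $\Pi P^\pi=\Pi$. The vector of long-run average rewards is therefore

$$\Pi r^\pi=\Pi(I-\gamma P^\pi)V^\pi=\beta\Pi V^\pi\ge(\bar v^*-\epsilon)\mathbf 1.\qquad∎$$

## 5 Solving the Minimax Problem

We now prove Theorem 3. In this section and the next, we abbreviate $t=t_{\rm mix}$.

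### 5.1 The Value Vector

*Proof of Theorem 3(a).* Put $H=2t$, and run Algorithm 1 with

$$\mathcal K=\mathcal S,\qquad\sigma=+1,\qquad\beta=\epsilon/(2H),\qquad\alpha=\beta H/4,\qquad\eta=\beta/8.$$

This takes $\widetilde O(A_{\rm tot}t\epsilon^{-2})$ samples. By Theorem 8(b) and Lemma 11(b), with probability at least $1-\delta$,

$$V\le\bar v^*/\beta+7H/4,\qquad r_{ia}+\gamma P_{ia}V\le V_i+\alpha\quad\text{for all }(i,a).$$

Every pair then satisfies

$$r_{ia}+P_{ia}V-V_i\le\alpha+\beta\max_jV_j\le\bar v^*+2\beta H=\bar v^*+\epsilon.\tag{6}$$

It remains to place $V$ in the box $\mathcal V$. Let $W=\bar v^*/\beta+h-H$, where $0\le h\le H$ solves (1). Since $h-H\le0$, a maximizing action $a$ in (1) satisfies $W_i\le r_{ia}+\gamma P_{ia}W$. Hence $(W-V)_i\le\gamma P_{ia}(W-V)+\alpha$, and

$$V\ge W-\alpha/\beta\ge\bar v^*/\beta-5H/4.$$

Thus ${\rm sp}(V)\le3H=6t$. Subtracting the midpoint of its range puts $V$ in $\mathcal V$ and preserves the residual bound (6). ∎

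### 5.2 The Occupancy Measure

*Proof of Theorem 3(b).* Use Theorem 1 to find an $\epsilon/2$-optimal policy $\pi$ with failure probability $\delta/2$. If $d=0$, take the only policy. Simulate a trajectory $s_0,\ldots,s_n$ of $\pi$ from any state. Let $\lambda=\frac1n\sum_{k<n}e_{s_k}$, and output $\mu_{ia}=\lambda_i\pi_i(a)$. The flow imbalance is

$$z=(P^\pi)^\top\lambda-\lambda=\frac1n\sum_{k<n}\big((P^\pi)^\top e_{s_k}-e_{s_{k+1}}\big)+\frac{e_{s_n}-e_{s_0}}n.$$

The inner products of the summands with a fixed sign vector are martingale differences, each with conditional range at most $2$. The Azuma–Hoeffding inequality and a union bound over the $2^S$ sign vectors give, with probability at least $1-\delta/2$,

$$\|z\|_1\le\sqrt{\frac{2(S+\log(2/\delta))}{n}}+\frac2n.$$

For a suitable $n=O(t^2\epsilon^{-2}(S+\log(1/\delta)))$, this is at most $\epsilon/(10t)$. By Lemma 5, every $v\in\mathcal V$ then satisfies

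$$f(v,\mu)=f(h^\pi,\mu)+z^\top(v-h^\pi)\ge\bar v^\pi-5t\|z\|_1\ge\bar v^*-\epsilon.\qquad∎$$

## 6 Lower Bounds

We prove Theorem 4 using Pinsker's inequality and three standard facts.

1. The KL divergence between an algorithm's transcripts on two MDPs is the sum over rows of the row divergence times the expected number of queries to that row in the first MDP.
2. Bernoulli distributions satisfy ${\rm kl}(x,y)\le(x-y)^2/(y(1-y))$.
3. For $k\ge2$ and $\zeta$ below an absolute constant, estimating an arbitrary distribution on $k$ points to $\ell_1$ error $\zeta$ with probability $2/3$ requires $\Omega(k\zeta^{-2})$ samples (see [Can20]).

### 6.1 A Family of Instances

As in [AMK13, JS21], we perturb the probability of leaving a state. Set

$$p=3/t\le1/2,\qquad\Delta=288\epsilon\le1/2,\qquad\kappa=4p\Delta^2=\Theta(\epsilon^2/t).$$

Call a state with the fewest actions state $0$. Its actions have reward $0$, and all other actions have reward $1$. Given a distribution $\omega$ on the other states, set $w_0=1/2$ and $w_i=\omega_i/2$ for $i\ne0$.

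From $(i,a)$, the process *jumps* to a draw from $w$ with probability $p_{ia}$ and otherwise stays at $i$. We set $p_{ia}=p$, except at certain *marked* pairs with $i\ne0$, where $p_{ia}=p(1-\Delta)$.

Every row dominates $(p/2)w$. The $\ell_1$ distance from stationarity after $t$ steps is therefore at most $2e^{-pt/2}<1/2$, so Assumption A holds. By data processing, the KL divergence from an unmarked row to its marked version is at most ${\rm kl}(p,p(1-\Delta))\le\kappa$.

If a policy chooses a marked action at state $i$ with probability $x_i$, its stationary distribution is proportional to $w_i/(1-\Delta x_i)$. Hence

$$\bar v^\pi=1-\frac1{2Z^\pi},\qquad Z^\pi=\sum_i\frac{w_i}{1-\Delta x_i}\in[1,3/2].\tag{7}$$

### 6.2 Policies

*Proof of Theorem 4(a).* Assume $d\ge1$. Put $d'=\sum_{i\ne0}(A_i-1)\ge d/2$ and $\omega_i=(A_i-1)/d'$. Independently mark one uniformly random action at every decision state $i\ne0$. All sums over states below range over these states. By (7),

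$$\bar v^*-\bar v^\pi\ge\frac\Delta9\sum_i\omega_i(1-x_i).\tag{8}$$

Success therefore requires $\sum_i\omega_ix_i\ge31/32$.

Let $T_i$ count the queries at state $i$. Define $b_i=(A_i-1)/(128\kappa)$ and $F_i=x_i\mathbf 1\{T_i\le b_i\}$. To bound $\mathbb EF_i$, fix the marks at all other states and stop the algorithm just before $T_i$ would exceed $b_i$. Compare each possible mark at $i$ with the instance having no mark there. The $A_i$ transcript divergences from that instance sum to at most $\kappa b_i$. Since $\sum_a\pi_i(a)=1$, Pinsker's and Jensen's inequalities give

$$\mathbb EF_i\le\frac1{A_i}+\sqrt{\frac{\kappa b_i}{2A_i}}\le\frac9{16}.$$

Suppose that $T\le d'/(4096\kappa)$. On every run,

$$\sum_i\omega_i\mathbf 1\{T_i>b_i\}\le128\kappa T/d'\le1/32.$$

Success then requires $\sum_i\omega_iF_i\ge15/16$. By Markov's inequality, this has probability at most $3/5<2/3$. Hence $T=\Omega(d/\kappa)$. ∎

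### 6.3 Value Vectors

*Proof of Theorem 4(b).* Put $A'=\sum_{i\ne0}A_i\ge A_{\rm tot}/2$ and $\omega_i=A_i/A'$. Let $\mathcal M_0$ have no marks. For $i\ne0$, let $\mathcal M_{ia}$ have only $(i,a)$ marked. Write $r_i$ for the reward at state $i$. Given the output $v$, define

$$z_i=p(v_i-w^\top v),\qquad y_i=z_i-r_i+\tfrac12+\epsilon.$$

Then $\sum_iw_iy_i=\epsilon$, and

$$r_i+P_{ia}v-v_i=r_i-(p_{ia}/p)z_i.$$

In $\mathcal M_0$ we have $\bar v^*=1/2$, so success implies $y\ge0$. On success, the states with $y_i\ge20\epsilon$ thus have total $\omega$-weight at most $1/10$. Consequently,

$$\sum_{i\ne0}\omega_i\Pr_{\mathcal M_0}[y_i\ge20\epsilon]\le\frac13+\frac1{10}=\frac{13}{30}.$$

In $\mathcal M_{ia}$, the optimal value $Z^*$ in (7) satisfies $(1-\Delta)Z^*=1-\Delta+w_i\Delta\le1-\Delta/2$. Success implies $(1-\Delta)z_i\ge1/(2Z^*)-\epsilon$, and hence

$$z_i\ge\frac1{2-\Delta}-2\epsilon\ge\frac12+\frac\Delta4-2\epsilon.$$

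So $\Pr_{\mathcal M_{ia}}[y_i\ge20\epsilon]\ge2/3$. The transcript divergences from $\mathcal M_0$ to the $A'$ alternatives sum to at most $\kappa T$. Averaging Pinsker's inequality gives $7/30\le\sqrt{\kappa T/(2A')}$, so $T=\Omega(A_{\rm tot}/\kappa)$. ∎

### 6.4 Occupancy Measures

*Proof of Theorem 4(c).* Part (a) and Lemma 5(b) give $T=\Omega(dt\epsilon^{-2})$.

For the other term, keep the rewards and let $w$ be an arbitrary unknown distribution on $\mathcal S\setminus\{0\}$. State $0$ jumps with probability $p$, and every other state jumps with probability $1$. Every row dominates $pw$, so Assumption A holds. Here $\bar v^*=1$ and the bias span is $t/3$, so the box in (2) has the appropriate scale for this instance.

Let $\lambda$ be the state marginal of the output $\mu$, and put $c=1-(1-p)\lambda_0$. The inflow to $j\ne0$ is $cw_j$. Therefore

$$\bar v^*-\min_{v\in\mathcal V}f(v,\mu)=\lambda_0+4t\Big(p\lambda_0+\sum_{j\ne0}|cw_j-\lambda_j|\Big).$$

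On success, $c\ge1/2$, and $(\lambda_j/c)_{j\ne0}$ estimates $w$ to $\ell_1$ error at most $\epsilon/(2t)$. Each query can be simulated with at most one draw from $w$. Fact 3 gives $T=\Omega((S-1)t^2\epsilon^{-2})$. ∎

### 6.5 Oblivious Sampling

*Proof of Theorem 4(d).* By part (a), it suffices to prove $T=\Omega(St\epsilon^{-2})$. Relabel the states so that $0$ is a decision state, and call another state $1$. Since the algorithm is oblivious, some state $i\notin\{0,1\}$ receives at most $T/(S-2)$ queries in expectation, whatever the transitions are.

Give state $0$ reward $0$ and all other states reward $1$. With probability $p$, the first action at $0$ moves to $i$, and every other action at $0$ moves to $1$. Each state $j\ne0$ moves to $0$ with probability $p_j$. All remaining probability is on self-loops. Set $p_j=p$ for $j\ne i$, and consider the two instances $p_i=p(1\pm\Delta)$. Every row puts mass at least $p/2$ on state $0$, so Assumption A holds.

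A policy that takes the first action at $0$ with probability $x$ has average reward $1-1/(2+cx)$, where $c=p/p_i-1$. Its derivative in $x$ has opposite signs in the two instances and magnitude at least $2\Delta/27>20\epsilon$. An $\epsilon$-optimal policy therefore identifies the instance.

The instances differ only at state $i$, where each query has KL divergence at most $4\kappa$. Pinsker's inequality gives $1/3\le\sqrt{2\kappa T/(S-2)}$, as required. ∎

## 7 Conclusion

The sample complexity of finding a policy is governed by $A_{\rm tot}-S$. The two sides of the minimax problem carry additional information about the states, and we have determined its cost up to logarithmic factors. Three questions remain.

*Running time.* Algorithm 1 makes many passes over its excursions. We do not know whether Theorems 1 and 2 can be achieved in time nearly linear in their sample bounds.

*Learning without resets.* We reset the simulator only to decision states. It is natural to ask whether regret $\widetilde O(\sqrt{(d+1)HT})$ over $T$ steps is achievable with no resets and with no dependence on $S$ in lower-order terms.

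*Limited adaptivity.* One round of queries must pay for every state, while adaptive sampling pays for none. We have not determined the tradeoff between rounds and samples.

## Appendix A: DMDPs

Here $\beta=1-\gamma$ is part of the input.

### A.1 Upper Bound

*Proof of Theorem 2.* Run Algorithm 1 with

$$\mathcal K=\mathcal D,\qquad\sigma=-1,\qquad\alpha=\beta\epsilon/4,\qquad\eta=\alpha\beta/4.$$

These parameters are admissible, and $1/(\eta\alpha)=64\beta^{-3}\epsilon^{-2}$.

Put $\theta=2\eta$ and $U_i=-\theta^{-1}\log(1-\theta V_i^*)$. Since $\theta/\beta\le1/8$, we have $V^*\le U\le2/\beta$. Let $a$ be optimal at $i$, and draw $j\sim P_{ia}$. The inequality $(1-x)^\gamma\le1-\gamma x$ and the Bellman equation give

$$\mathbb Ee^{-\theta\gamma U_j}\le1-\theta\gamma P_{ia}V^*=1-\theta V_i^*+\theta r_{ia}.$$

Consequently,

$$\mathbb Ee^{-\theta(r_{ia}+\gamma U_j-U_i)}\le e^{-\theta r_{ia}}\left(1+\frac{\theta r_{ia}}{1-\theta V_i^*}\right)\le e^{2\theta^2/\beta}=e^{\theta\alpha}.$$

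Thus $U$ is a barrier. Theorem 8(a) gives $V^\pi\ge V^*-4\alpha/\beta=V^*-\epsilon$ with the claimed number of samples. ∎

### A.2 Lower Bounds

For a known initial distribution $q$, the discounted minimax problem of [JS20] has objective

$$f_q(v,\mu)=\beta q^\top v+\sum_{i,a}\mu_{ia}(r_{ia}+\gamma P_{ia}v-v_i),\qquad\|v\|_\infty\le2/\beta,\quad\mu\in\Delta^{\mathcal A}.$$

Their analysis obtains an $\epsilon$-optimal policy by reaching duality gap $O(\beta\epsilon)$. Part (b) below shows that the extra factor $1/\beta$ in their sample bound is necessary for that intermediate task when $A_{\rm tot}=O(S)$.

**Proposition 12.** Fix $S\ge3$, any action-set sizes, and $\gamma\ge1/2$. For a sufficiently small absolute constant $c_0>0$, the following bounds hold at success probability $2/3$.

- (a) If $\epsilon\le c_0/\beta$, finding an $\epsilon$-optimal policy requires $\Omega(d\beta^{-3}\epsilon^{-2})$ samples.
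- (b) If $\epsilon\le c_0/\beta$, reaching duality gap $\beta\epsilon$ for $f_q$ requires $\Omega(S\beta^{-4}\epsilon^{-2})$ samples.

*Proof.* For (a), use the instances of Section 6.2 with $p=\beta$ and $\Delta=864\beta\epsilon\le1/2$. The normalized value $\beta w^\top V^\pi$ equals the average reward of the chain $\gamma P^\pi+\beta\mathbf 1w^\top$. This chain has the same jump structure, with $\Delta$ replaced by

$$\Delta'=\frac{\gamma\Delta}{1+\gamma}\in[\Delta/3,1/2].$$

By (8), an $\epsilon$-optimal policy again satisfies $\sum_i\omega_ix_i\ge31/32$. The rest of Section 6.2 applies unchanged with $\kappa=4\beta\Delta^2$.

For (b), let all rewards be zero and all rows equal an unknown distribution $w$. Any exact discounted occupancy measure makes $f_q$ zero for all $v$, so $\max_\mu f_q(v,\mu)\ge0$. If the output has state marginal $\lambda$, its duality gap is therefore at least

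$$\frac2\beta\|\beta q+\gamma w-\lambda\|_1.$$

On success, $(\lambda-\beta q)/\gamma$ estimates $w$ to $\ell_1$ error at most $\beta^2\epsilon$. Fact 3 of Section 6 completes the proof. ∎
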